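# The Limiting Bayes Factor Curve for the Dirichlet Precision Parameter When the Random Effects Have a t Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random effects model with $t$-distributed effects can be checked by embedding it in a mixture of Dirichlet processes and maximizing the marginal likelihood over the precision parameter $M$ and the degrees of freedom. The $t$ model is retained when the maximum is at $M=\infty$. We determine what this procedure does when the $t$ model is true, with $d_0<\infty$ degrees of freedom, and the number $K$ of studies grows. We assume known study variances bounded away from zero and infinity, a compact set of candidate degrees of freedom containing $d_0$, and a proper prior on location and scale whose density is continuous and positive at the truth. The probability of retaining the true model then converges to $(d_0+1)/(2d_0+1)$. When the estimate of $M$ is finite, it is of order $K^{(2d_0+2)/(2d_0+1)}$. On this scale the whole Bayes factor curve converges in distribution to a compensated product over a Poisson process, whose points come from accidental near ties between outlying studies. In particular, the maximized Bayes factor is bounded in probability. The same scale is the exact boundary beyond which no test can distinguish the Dirichlet process from its center.

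*Key words and phrases:* Bayes factor, Dirichlet process, empirical Bayes, meta-analysis, stable law

## 1 Introduction

When the distribution of the study effects in a meta-analysis is in doubt, one may use the following semiparametric model:

$$\text{given } \theta,\qquad Y_i \overset{\text{ind}}{\sim} \mathcal N(\theta_i,\sigma_i^2),\quad i=1,\dots,K, \tag{1.1a}$$

$$\text{given } F,\qquad \theta_i \overset{\text{iid}}{\sim} F,\quad i=1,\dots,K, \tag{1.1b}$$

$$\text{given } \mu,\tau,\qquad F\sim \mathcal D_{M\,t_d(\mu,\tau^2)}, \tag{1.1c}$$

$$(\mu,\tau)\sim\nu. \tag{1.1d}$$

The $\sigma_i$ are known. Line (1.1c) is the Dirichlet process with precision $M$, centered at the $t$ distribution with $d$ degrees of freedom, location $\mu$ and scale $\tau$. The value $M=\infty$ stands for the parametric model $F=t_d(\mu,\tau^2)$, and $d=\infty$ for the normal distribution.

Let $m(M,d)$ be the marginal likelihood. Doss and Hobert (2010, sect. 4) choose a model by maximizing it; see also Doss (2012). For a collection of studies on aspirin and colon cancer they find the maximum at $(\hat M,\hat d)=(\infty,3)$, and so they discard the Dirichlet process.

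We ask how often this outcome occurs when the effects really do have a $t$ distribution. Two answers suggest themselves. If the $\theta_i$ were observed, they would be distinct, and $\hat M$ would always be infinite; the dependence of such Bayes factors on ties was pointed out by Carota and Parmigiani (1996). On the other hand, $1/M=0$ is a boundary point, and the regular theory of Chernoff (1954) would give probability $1/2$. Neither answer is right. Under assumptions (A1)–(A4) below, if the true degrees of freedom are $d_0<\infty$, then

$$P(\hat M=\infty)\longrightarrow \frac{d_0+1}{2d_0+1}\qquad\text{as }K\to\infty. \tag{1.2}$$

The limit does not involve the study variances, the true location and scale, or the prior. We obtain it from a limit theorem for the entire Bayes factor curve.

The mechanism is that two studies which agree far out in the tail are much better explained by a tie than by independent effects. With $t$ tails, the Bayes factor for a tie between two studies has infinite variance. We show that the Bayes factor for model (1.1), which is a sum over all partitions of the studies, is asymptotically a product of factors for pairs of studies. A few extreme pairs then govern its fluctuations.

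Likelihood estimation of $M$ was studied by Liu (1996) and Kyung et al. (2010). Berger and Guglielmi (2001) and Tokdar and Martin (2011) recommend plotting the Bayes factor against a concentration parameter, and note that its extreme value is biased against the parametric model. The large-sample results known to us concern consistency against a prespecified nonparametric prior. Dass and Lee (2004) treat a simple null hypothesis, McVinish et al. (2009) give sufficient conditions for a parametric null, and Hairault et al. (2022) compare finite mixtures with Dirichlet process mixtures. These results do not describe the maximum over $M$, which turns out to be attained where $M$ is much larger than $K$. We know of no earlier limit law for that maximum, or for $\hat M$, under the centering model.

The closest antecedent of (1.2) comes from a different problem. Battey et al. (2024) consider iid observations from a two-component mixture with known components. When the true weight is zero and the density ratio is attracted to a stable law of index $\alpha$, they show that the estimated weight is zero with limiting probability $1/\alpha$. The last step of our proof rests on the same property of stable laws. Their likelihood is a log-concave product from the outset, whereas most of our work lies in reducing (1.1) to such a product.

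Section 2 derives a pairwise approximation to the score for $1/M$. Section 3 proves the limit theorem. Section 4 draws out its consequences for model checking, and Section 5 discusses its scope.

## 2 Latent Ties and Pairwise Bayes Factors

### 2.1 Assumptions and Notation

We assume the following throughout.

- **(A1)** $0<\sigma_-\le\sigma_i\le\sigma_+<\infty$ for all $i$.
- **(A2)** The data follow (1.1a) with $\theta_i\overset{\text{iid}}{\sim}t_{d_0}(\mu_0,\tau_0^2)$, where $0<d_0<\infty$ and $\tau_0>0$. Their law is denoted by $P_*$.
- **(A3)** The marginal likelihood is maximized over $M\in(0,\infty]$ and $d\in D$, where $D$ is a compact subset of $(0,\infty]$ containing $d_0$.
- **(A4)** The probability measure $\nu$ either has a density that is continuous and positive at $(\mu_0,\tau_0)$, or is the point mass there.

Thus $D$ may be $\{d_0\}$, a grid, or an interval such as $[.01,\infty]$. The normal / inverse gamma prior satisfies (A4). Define

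$$\alpha=\frac{2d_0+1}{d_0+1},\qquad b=\frac1{2d_0+1},\qquad \delta=\frac{b(1-b)}{100},\qquad \gamma=\frac{2}{1+b+\delta}.$$

Then $2/\alpha=1+b$ and $1<\gamma<\alpha<2$.

Put $\kappa=1/d$ and $\eta=(\mu,\tau,\kappa)$, with true value $\eta_0$, and let $g_\eta$ be the corresponding $t$ density. We let $\kappa$ range over $[0,\bar\kappa]$, where $\bar\kappa>\max_{d\in D}1/d$ is fixed. Since $(2-\alpha)(d_0+1)=1$, there is a closed cube $N$ centered at $\eta_0$, interior to the parameter set, on which $(2-\gamma)(d+1)>1$. Using the maximum norm, let

$$N_K=\{\eta:|\eta-\eta_0|\le K^{-1/2+\delta}\}.$$

The letters $c$ and $C$ denote positive constants that do not depend on $K$, and $K$ is always taken large enough. A sequence is *negligible* if it is $O(K^{-r})$ for every $r$. The symbols $O_P$ and $o_P$ refer to $P_*$.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $g_{\eta,\sigma}=g_\eta*\phi_\sigma$. Uniformly in $\eta\in N$ and $0\le\sigma\le\sigma_+$,

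$$g_{\eta,\sigma}(x)\asymp(1+|x|)^{-(d+1)},\qquad |\partial^r g_{\eta,\sigma}(x)|\le C_r\log^r(e+|x|)\,g_{\eta,\sigma}(x), \tag{2.1}$$

where $\partial^r$ is any partial derivative of order $r$ in $\eta$. Also $g_{\eta_0,\sigma}(x)\sim a|x|^{-(d_0+1)}$ as $|x|\to\infty$, uniformly in $\sigma$, with a constant $a>0$ that does not depend on $\sigma$. For $\sigma=0$ these facts are read off the density. They pass to the convolutions because $(1+|x-t|)/(1+|x|)$ lies between $(1+|t|)^{-1}$ and $1+|t|$.

The Fisher information of $g_\eta$ for $\kappa$ is bounded on $(0,\bar\kappa]$, for all $\mu$ and $\tau$. Indeed, in the standardized variable the score is a constant plus

$$\frac1{2\kappa^2}\Big\{\log(1+\kappa x^2)-\frac{\kappa x^2}{1+\kappa x^2}\Big\}-\frac{x^2}{2(1+\kappa x^2)}.$$

This is at most $x^4+x^2$ in absolute value, which suffices for $\kappa\le1/9$. For the remaining $\kappa$ it is $O(\log(e+|x|))$.

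The scale for the precision parameter will be

$$M_K=\Big(\sum_{i<j}c_{ij}\Big)^{1/\alpha},\qquad c_{ij}=\frac{2a^{2-\alpha}}{(2d_0+1)\sqrt\alpha}\,\big\{2\pi(\sigma_i^2+\sigma_j^2)\big\}^{(1-\alpha)/2}. \tag{2.2}$$

By (A1), $M_K\asymp K^{1+b}$. We write $z=1/M$ and $z_K=K^\delta/M_K$.

### 2.2 A Random Forest of Ties

The urn scheme of Blackwell and MacQueen (1973) can be run as follows. Independently for each $j$, index $j$ becomes a root with probability $1/\{1+(j-1)z\}$, and attaches itself to any given $i<j$ with probability $z/\{1+(j-1)z\}$. Each tree of the resulting forest $T$ receives an independent draw from $g_\eta$, which is the effect of all its members. A forest with $k$ trees has probability

$$P_z(T)=z^{K-k}/Z(z),\qquad Z(z)=\prod_{j=1}^K\{1+(j-1)z\}.$$

We identify trees with their vertex sets, and write $i\sim j$ when $i$ and $j$ are in the same tree. A partition into $k$ sets $A$ has probability $z^{K-k}\prod_A(|A|-1)!/Z(z)$ (Antoniak 1974). The law $P_{z,\eta}$ of $Y$ has density

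$$p_{z,\eta}(y)=\sum_TP_z(T)\,p_\eta(y\mid T),\qquad p_\eta(y\mid T)=\prod_{A\in T}f_A(y_A),$$

where $f_A(y_A)=\int\prod_{i\in A}\phi_{\sigma_i}(y_i-t)\,g_\eta(t)\,dt$.

We need three smoothness bounds. The first is

$$|\partial_z^rP_z(T)|\le CK^{3r}P_{z\vee K^{-2}}(T),\qquad z\ge0,\quad r=0,1,2. \tag{2.3}$$

For $z\ge K^{-2}$ this follows by differentiating. For smaller $z$, bound each power of $z$ in the derivative by the same power of $K^{-2}$, and use $1\le Z(z)\le Z(K^{-2})\le2$.

The second is

$$\int|\partial_\kappa^rp_\eta(y\mid T)|\,dy\le C_rK^{r/2},\qquad \eta\in N. \tag{2.4}$$

To prove it, apply Leibniz's rule to the density $\prod_{l\le k}g_\eta(t_l)$ of the distinct effects, and divide by that density. Each term is a product of factors $(\partial_\kappa^{r_l}g_\eta/g_\eta)(t_l)$, $r_l\ge1$, over a set of at most $r$ indices. The factors have mean zero and bounded variance, so terms with different index sets are orthogonal. There are $O(K^r)$ index sets, each with boundedly many terms. The sum therefore has $L^2$ norm, and hence $L^1$ norm, $O(K^{r/2})$. Integrating against the conditional density of $Y$ gives (2.4).

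The third follows from the information bound in Section 2.1 and the Cauchy–Schwarz inequality. For every Borel set $\mathcal E$, every $z$, and every $\eta$ with $\kappa>0$,

$$\int_{\mathcal E}|\partial_\kappa p_{z,\eta}(y)|\,dy\le\{CK\,P_{z,\eta}(\mathcal E)\}^{1/2}. \tag{2.5}$$

### 2.3 The Bayes Factor for One Tie

For disjoint sets $A$ and $A'$ let $h_{A,A'}=f_{A\cup A'}/(f_Af_{A'})$, and write $h_{ij}$ when the sets are $\{i\}$ and $\{j\}$. We add a superscript $\eta$ when needed. If $Y_A\sim f_A$ and $Y_{A'}\sim f_{A'}$ are independent, then

$$E(h_{A,A'}\mid Y_A)=E(h_{A,A'}\mid Y_{A'})=1, \tag{2.6}$$

because $f_A$ and $f_{A'}$ are the marginals of $f_{A\cup A'}$.

**Lemma 1** *(a) For $\eta\in N$ and independent $Y_A\sim f_A$, $Y_{A'}\sim f_{A'}$, we have $Eh_{A,A'}^\gamma\le C|A|$.*

*(b) At $\eta=\eta_0$, we have $t^\alpha P_*(h_{ij}>t)\to c_{ij}$ as $t\to\infty$, uniformly in $i\ne j$.*

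**Proof** (a) Let $\bar y$ be the precision-weighted mean of $y_A$, and let $\bar\sigma^{-2}=\sum_{i\in A}\sigma_i^{-2}$. By sufficiency, $h_{A,A'}$ is the integral of $\phi_{\bar\sigma}(\bar y-t)/g_{\eta,\bar\sigma}(\bar y)$ with respect to the posterior distribution of $t$ given $y_{A'}$. Jensen's inequality and (2.1) give

$$Eh_{A,A'}^\gamma\le\int(g_\eta*\phi_{\bar\sigma}^\gamma)(x)\,g_{\eta,\bar\sigma}(x)^{1-\gamma}\,dx\le C\bar\sigma^{1-\gamma}\int(1+|x|)^{-(2-\gamma)(d+1)}\,dx.$$

The last integral is bounded on $N$, and $\bar\sigma^{1-\gamma}\le C|A|$.

(b) Define $\bar y$ and $\bar\sigma$ for the set $\{i,j\}$, and put $x=y_i-y_j$ and $v^2=\sigma_i^2+\sigma_j^2$. The map $(y_i,y_j)\mapsto(x,\bar y)$ preserves area, and

$$h_{ij}^\eta=\frac{\phi_v(x)\,g_{\eta,\bar\sigma}(\bar y)}{g_{\eta,\sigma_i}(y_i)\,g_{\eta,\sigma_j}(y_j)}. \tag{2.7}$$

Substitute $\bar y=t^{1/(d_0+1)}w$. Since $\alpha+1/(d_0+1)=2$,

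$$t^\alpha P_*(h_{ij}>t)=\iint\phi_v(x)\,\{t\,g_{\eta_0,\bar\sigma}(\bar y)\}\,\frac t{h_{ij}}\,1(h_{ij}>t)\,dw\,dx.$$

For $w\ne0$, the term in braces tends to $a|w|^{-(d_0+1)}$, and $h_{ij}/t\to\phi_v(x)|w|^{d_0+1}/a$.

Both $1+|y_i|$ and $1+|y_j|$ are at most $(1+|x|)(1+|\bar y|)$. Hence (2.1) gives $h_{ij}\le C(1+|\bar y|)^{d_0+1}$. For large $t$ the integrand is therefore dominated by $C\phi_v(x)|w|^{-(d_0+1)}1(|w|\ge c)$, and the integral converges to

$$\iint a^2|w|^{-2(d_0+1)}\,1\{\phi_v(x)|w|^{d_0+1}>a\}\,dw\,dx=\frac{2a^{2-\alpha}}{2d_0+1}\int\phi_v^\alpha=c_{ij}.$$

The argument also applies when $(\sigma_i,\sigma_j)$ varies with $t$ and converges. Compactness then gives uniformity. $\square$

### 2.4 The Score for the Precision Parameter

The log Bayes factor based on studies $i$ and $j$ alone, for known $\eta$, is $\log(1+zh_{ij})-\log(1+z)$. This motivates the concave function

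$$\lambda_\eta(z)=\sum_{i<j}\{\log(1+zh^\eta_{ij})-z\}.$$

We will use the inequality of von Bahr and Esseen (1965): martingale differences $X_l$ satisfy $E|\sum X_l|^\gamma\le2\sum E|X_l|^\gamma$ for $1\le\gamma\le2$.

**Lemma 2** *Uniformly in $\eta\in N$ and $0<z\le z_K$,*

$$E_{z,\eta}\big|\partial_z\log p_{z,\eta}(Y)-\lambda_\eta'(z)\big|\le CM_KK^{-b/4}.$$

**Proof** Put $s=Kz$, so that $s\le CK^{\delta-b}\le1/2$. We begin with an exact formula for the score.

The probability that $j$ attaches to a given $i<j$ has derivative $\{1+(j-1)z\}^{-2}$. The probability that $j$ is a root has derivative $-(j-1)$ times this. If $j$ is a root of $T$, let $T^{j\to i}$ be the forest obtained by attaching $j$ to $i$. The product rule gives

$$\partial_zp_{z,\eta}(y)=\sum_TP_z(T)\sum_{j\text{ a root}}\ \sum_{i<j}\frac{p_\eta(y\mid T^{j\to i})-p_\eta(y\mid T)}{1+(j-1)z}.$$

Attaching $j$ to $i$ merges two distinct trees $A$ and $A'$, and so multiplies the likelihood by $h_{A,A'}$. Order the trees by their roots. Then $\partial_z\log p_{z,\eta}(Y)=E(V\mid Y)$, where

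$$V=\sum_{A<A'}w_{A,A'}(h_{A,A'}-1),\qquad w_{A,A'}=\frac{\#\{i\in A:i<\min A'\}}{1+(\min A'-1)z}.$$

Next we compare $V$ with $W=\sum_{i<j,\ i\not\sim j}(h_{ij}-1)$. We have $V-W=\sum_{A<A'}X_{A,A'}$, where

$$X_{A,A'}=w_{A,A'}(h_{A,A'}-1)-\sum_{i\in A,\,j\in A'}(h_{ij}-1).$$

Given $T$, the vectors $Y_A$ are independent, and by (2.6) each $X_{A,A'}$ has mean zero given either of its arguments. Applying the von Bahr–Esseen inequality to the sum over $A'$ and then to the sum over $A$,

$$E(|V-W|^\gamma\mid T)\le4\sum_{A<A'}E(|X_{A,A'}|^\gamma\mid T).$$

If both trees are singletons, then $|w_{A,A'}-1|\le s$, and the summand is at most $Cs$ by Lemma 1(a). In every case it is at most $C|A|^3|A'|^3$.

Two specified disjoint sets of sizes $n$ and $n'$ are both trees with probability at most $z^{n+n'-2}(n-1)!(n'-1)!$. So the expected number of pairs of trees with these sizes is at most $K^2s^{n+n'-2}$. Summing over $n+n'\ge3$ and adding the singleton pairs, we get $E|V-W|^\gamma\le CK^2s$. Consequently

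$$E|V-W|\le CK^{2/\gamma}s^{1/2}\le CM_KK^{3\delta/2-b/2}. \tag{2.8}$$

It remains to evaluate $E(W\mid Y)$. Let $q_{ij}=zh_{ij}/(1+zh_{ij})$, which equals $P(i\sim j\mid Y_i,Y_j)$. Then

$$E(W\mid Y)-\lambda_\eta'(z)=\sum_{i<j}(h_{ij}-1)\{q_{ij}-P(i\sim j\mid Y)\}+\sum_{i<j}q_{ij}. \tag{2.9}$$

The last sum has mean at most $K^2z\le CM_KK^{\delta-2b}$.

For the first sum, fix $i<j$ and drop the subscripts. Let $H$ be the event that $i$ or $j$ shares a tree with a third index. Merging the singletons $\{i\}$ and $\{j\}$ multiplies the posterior weight of a partition by exactly $zh$. Hence $P(i\sim j\mid Y,H^c)=q$, and

$$q-P(i\sim j\mid Y)=E\{(q-1_{i\sim j})1_H\mid Y\}.$$

A specified pair is tied with probability at most $z$, and a specified triple with probability at most $2z^2$. Thus $P(H,\,i\not\sim j)\le2s$ and $P(H,\,i\sim j)\le2sz$. Given $T$, the density of $(Y_i,Y_j)$ is $f_if_j$ if $i\not\sim j$, and $hf_if_j$ otherwise. The term for $(i,j)$ therefore has absolute mean at most

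$$2s\,E_{0,\eta}\{(h+1)q\}+2sz\,E_{0,\eta}\{h(h+1)(1-q)\}=4s\,E_{0,\eta}\{(h+1)q\}\le Csz^{\gamma-1}.$$

The last step uses $q\le(zh)^{\gamma-1}$ and Lemma 1(a). Since $K^2\asymp(M_KK^\delta)^\gamma$, the sum over pairs is at most $CK^2sz^{\gamma-1}\le CM_KK^{4\delta-b}$. Together with (2.8) and (2.9), this proves the lemma. $\square$

## 3 Convergence of the Bayes Factor Curve

### 3.1 The Pairwise Curve and Its Limit

Let $\xi_1>\xi_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\alpha x^{-\alpha-1}$. Almost surely $\sum\xi_l=\infty$ and $Q=\sum\xi_l^2<\infty$. With $\rho(x)=x-\log(1+x)$, define

$$S=\lim_{\epsilon\downarrow0}\Big\{\sum_l\xi_l1(\xi_l>\epsilon)-\frac{\alpha\epsilon^{1-\alpha}}{\alpha-1}\Big\},\qquad \ell(u)=uS-\sum_l\rho(u\xi_l),$$

and

$$L(u)=e^{\ell(u)}=e^{uS}\prod_l(1+u\xi_l)e^{-u\xi_l},\qquad u\ge0. \tag{3.1}$$

The variable $S$ is stable with index $\alpha$ and mean zero, and is totally skewed to the right. The derivative $\ell'(u)=S-\sum u\xi_l^2/(1+u\xi_l)$ decreases strictly from $S$ to $-\infty$. So $L(\infty)=0$, and $L$ has a unique maximizer $U$, which is zero exactly when $S\le0$.

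For the finite-sample counterparts, put $x_{ij}=h_{ij}^{\eta_0}/M_K$ and

$$S_K=\sum_{i<j}(x_{ij}-M_K^{-1}),\qquad Q_K=\sum_{i<j}x_{ij}^2,$$

$$\ell_K(u)=\lambda_{\eta_0}(u/M_K)=uS_K-\sum_{i<j}\rho(ux_{ij}),\qquad L_K=e^{\ell_K}.$$

The space $C[0,\infty]$ carries the supremum norm. The next lemma is a Poisson limit for a $U$-statistic, of the kind studied by Silverman and Brown (1978) and Dabrowski et al. (2002). Identity (2.6) makes a direct proof short.

**Lemma 3** *Under $P_*$, $(S_K,Q_K,L_K)\xrightarrow{\text{d}}(S,Q,L)$ in $\mathbb R^2\times C[0,\infty]$.*

**Proof** Lemma 1(b) and (2.2) give, for every $x>0$,

$$\sum_{i<j}P_*(x_{ij}>x)\to x^{-\alpha},\qquad P_*(x_{ij}>x)\le CK^{-2}x^{-\alpha}. \tag{3.2}$$

Count the $x_{ij}$ that fall in a finite union of intervals contained in $(\epsilon,\infty)$. Each $x_{ij}$ is independent of the family indexed by pairs disjoint from $\{i,j\}$. By Theorem 1 of Arratia et al. (1989), the total variation distance of the count from the Poisson law with the same mean is bounded by a constant times

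$$\sum P_*(x_{ij}>\epsilon)P_*(x_{il}>\epsilon)+\sum_{j\ne l}P_*(x_{ij}>\epsilon,\ x_{il}>\epsilon),$$

where the sums are over $i,j,l$ with $j,l\neq i$. The first sum is $O(1/K)$. By (2.6) and Markov's inequality, $P_*(x_{il}>\epsilon\mid Y_i,Y_j)\le1/(\epsilon M_K)$, so the second is $O(K/M_K)\to0$. Thus mean counts and void probabilities converge. By Kallenberg's criterion (Resnick 1987, Proposition 3.22), the point process $\{x_{ij}\}$ converges to $\{\xi_l\}$ on $(0,\infty]$.

We now control the small points. By (3.2),

$$\sum E\{x_{ij}^21(x_{ij}\le\epsilon)\}\le C\epsilon^{2-\alpha},\qquad \sum E\{x_{ij}1(x_{ij}>\epsilon)\}\to\frac{\alpha\epsilon^{1-\alpha}}{\alpha-1}.$$

Let $\psi_{ij}=E\{x_{ij}1(x_{ij}>\epsilon)\mid Y_i\}$. By (2.6), $0\le\psi_{ij}\le1/M_K$, and for $j\ne l$,

$$\operatorname{Cov}\{x_{ij}1(x_{ij}\le\epsilon),\,x_{il}1(x_{il}\le\epsilon)\}=\operatorname{Cov}(\psi_{ij},\psi_{il})\le\frac{E\psi_{ij}}{M_K}.$$

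It follows that

$$\operatorname{Var}\sum_{i<j}x_{ij}1(x_{ij}\le\epsilon)\le C\epsilon^{2-\alpha}+C\epsilon^{1-\alpha}K/M_K.$$

Recall that $Ex_{ij}=1/M_K$ and $0\le\rho(x)\le x^2/2$. Letting $K\to\infty$ and then $\epsilon\to0$ gives joint convergence of $S_K$, $Q_K$ and $\ell_K$, the last uniformly on compact sets. Because $\ell_K$ is concave and $\ell(u)\to-\infty$, the convergence of $L_K$ is uniform on $[0,\infty]$. $\square$

Since $\ell_K'(0)=S_K$ and $|\ell_K''|\le Q_K$, Lemma 3 implies

$$\sup_uL_K(u)+\sup_{u>0}\frac{|L_K(u)-1|}{1\wedge u}+\sup_{u\le1}|L_K''(u)|=O_P(1),\qquad \sup_{u\ge K^\delta}L_K(u)=o_P(1). \tag{3.3}$$

The pairwise curve is also insensitive to small changes in $\eta$.

**Lemma 4** *We have $\sup|\lambda_\eta'(z)-\lambda_{\eta_0}'(z)|=o_P(M_KK^{-b/4})$, where the supremum is over $\eta\in N_K$ and $0\le z\le z_K$.*

**Proof** Write $h_{ij}$ and $\nabla h_{ij}$ for the value and gradient at $\eta_0$, and put $\epsilon_K=K^{-1/2+\delta}\log K$. With probability tending to one, $\max_i|Y_i|\le K^{2/d_0}$. On that event, (2.1) and (2.7) give, for all $\eta\in N_K$,

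$$|h^\eta_{ij}-h_{ij}|\le C\epsilon_Kh_{ij},\qquad |h_{ij}^\eta-h_{ij}-(\eta-\eta_0)^T\nabla h_{ij}|\le C\epsilon_K^2h_{ij}.$$

We apply these bounds to

$$\lambda_\eta'(z)=\sum_{i<j}(h^\eta_{ij}-1)-\sum_{i<j}\frac{z(h^\eta_{ij})^2}{1+zh^\eta_{ij}}.$$

As $\eta$ moves from $\eta_0$, the second sum changes by at most $C\epsilon_Kz_KM_K^2Q_K=O_P(\epsilon_KK^\delta M_K)$. The Taylor remainders in the first sum total $O_P(\epsilon_K^2K^2)$. Both are of the required order.

For the linear term, note that

$$\nabla h_{ij}=h_{ij}\,(\nabla\log f_{\{i,j\}}-\nabla\log f_i-\nabla\log f_j).$$

Its $P_*$-mean is the mean of the bracket under $f_{\{i,j\}}$, which is zero. Its $L^\gamma$ norm is bounded, by (2.1), Lemma 1(b) and Hölder's inequality. Group the pairs according to $i+j$ modulo $K$. The pairs in a group are disjoint, so the corresponding terms are independent. The von Bahr–Esseen inequality gives $\|\sum\nabla h_{ij}\|_\gamma\le CK^{1+1/\gamma}$. The linear term is therefore $O_P(K^{1/2+\delta+1/\gamma})=O_P(M_KK^{3\delta/2-b/2})$, uniformly on $N_K$. $\square$

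### 3.2 Remote Hyperparameters

Call $(z,\eta)$ *remote* if $z>z_K$ or $\eta\notin N_K$. A single test rules out all remote values.

**Lemma 5** *There are Borel sets $\mathcal E_K$ such that $P_*(\mathcal E_K)\to1$ and the supremum of $P_{z,\eta}(\mathcal E_K)$ over remote $(z,\eta)$ is negligible.*

**Proof** We take $\mathcal E_K=\mathcal E_K'\cap\mathcal E_K''$, with one set for each of the two cases below.

*The case $z>z_K$.* Let $n=\lfloor K^{b-\delta/2}\rfloor$. Let $\mathcal E_K'$ be the event that the $n$ successive gaps among the $n+1$ largest observations all exceed $2\log K$.

Put $t_K=K^{(1-b+\delta/4)/d_0}$. Under $P_*$, the number of observations above $t_K$ has mean of order $K^{b-\delta/4}$, so it exceeds $n$ with probability tending to one. The expected number of pairs above $t_K$ that lie within $2\log K$ of each other is at most $CK^2t_K^{-(2d_0+1)}\log K$. This tends to zero, since $(1-b)(2d_0+1)/d_0=2$. Hence $P_*(\mathcal E_K')\to1$.

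Under any $P_{z,\eta}$, we have $\max_i|Y_i-\theta_i|\le\log K$ outside an event of negligible probability. If this bound and $\mathcal E_K'$ both hold, then the $n$ trees with the largest effects are singletons. Given the forest, the ranking of the trees by their effects is uniformly random, whatever $\eta$ is. So if there are $k$ trees, of which $k'$ are not singletons, the conditional probability that the top $n$ are singletons is at most

$$1(k\ge n)\exp(-nk'/k). \tag{3.4}$$

To bound (3.4) we use the Feller coupling (Arratia et al. 1992). It states that the tree sizes are distributed as the spacings between ones in $\beta_1,\dots,\beta_K,1$, where the $\beta_j$ are independent Bernoulli variables with means $M/(M+j-1)$. Thus $k=\sum\beta_j$ has mean at most $1+M(1+\log K)$. Also

$$k'\ge\sum_{j\text{ odd},\ j<K}\beta_j(1-\beta_{j+1}),$$

and the right side is a sum of independent indicators with mean at least $cMK^2/(M+K)^2$. Chernoff bounds give the following, each outside an event of uniformly negligible probability.

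- If $M\le\sqrt n$, then $k<n$.
- If $\sqrt n<M\le K$, then $k'/k\ge c/\log K$.
- If $K<M<1/z_K$, then $k'/k\ge cKz_K\ge cK^{\delta-b}$.

In each case (3.4) is at most $\exp(-cK^{\delta/2})$.

*The case $z\le z_K$ and $\eta\notin N_K$.* Let $v_j^2=2\sigma_+^2-\sigma_j^2$, and define the random element

$$\hat g=K^{-1}\sum_j\phi_{v_j}(\cdot-Y_j)$$

of $L^2(\mathbb R)$. Its summands have bounded norm and common mean $\tilde g_\eta=g_\eta*\phi_{\sqrt2\sigma_+}$. Let $\mathcal E_K''=\{\|\hat g-\tilde g_{\eta_0}\|\le K^{-1/2+\delta/2}\}$. By Chebyshev's inequality, $P_*(\mathcal E_K'')\to1$.

We claim that

$$\|\tilde g_\eta-\tilde g_{\eta_0}\|\ge c\,(1\wedge|\eta-\eta_0|). \tag{3.5}$$

The three scores of $g_\eta$ at $\eta_0$ are linearly independent: only the score for $\kappa$ is unbounded, while those for $\mu$ and $\tau$ are nonzero and respectively odd and even about $\mu_0$. Normal convolution is injective, so $\eta\mapsto\tilde g_\eta$ has an injective derivative at $\eta_0$. This proves (3.5) near $\eta_0$. Next, if $\tilde g_{\eta_l}\to\tilde g_{\eta_0}$ in $L^2$, then Scheffé's theorem and characteristic functions show that $g_{\eta_l}\to g_{\eta_0}$ weakly. Compactness of $[0,\bar\kappa]$, convergence of types and identifiability force $\eta_l\to\eta_0$. This proves (3.5) everywhere.

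Let $\chi$ be the unit vector in the direction of $\tilde g_\eta-\tilde g_{\eta_0}$. By (3.5), on $\mathcal E_K''$ we have $K\langle\chi,\hat g-\tilde g_\eta\rangle\le-cK^{1/2+\delta}$. The left side is a centered sum of bounded functions of the $Y_j$. Reveal the pairs $(\theta_j,Y_j)$ in order. After $j$ steps, every later effect has conditional law

$$\Big(Mg_\eta(t)\,dt+\sum_{l\le j}\delta_{\theta_l}\Big)\Big/(M+j),$$

which changes by at most $z$ in total variation at each step. The Doob martingale of the sum thus has increments bounded by $C(1+Kz)\le C$. Azuma's inequality gives $P_{z,\eta}(\mathcal E_K'')\le\exp(-cK^{2\delta})$. $\square$

### 3.3 The Main Theorems

Define the profile Bayes factor of precision $M=M_K/u$ against the parametric model by

$$B_K(u)=\frac{\max_{d\in D}m(M_K/u,d)}{\max_{d\in D}m(\infty,d)},\qquad u\ge0.$$

The marginal likelihood is a finite sum over forests, so $B_K$ extends continuously to $[0,\infty]$. The weight $1\wedge u$ in the next theorem is what will allow us to decide whether the maximum is exactly at $u=0$.

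**Theorem 1** *Under (A1)–(A4),*

$$\sup_{u>0}\frac{|B_K(u)-L_K(u)|}{1\wedge u}\xrightarrow{P_*}0.$$

**Proof** Write $\bar m(z,\kappa)=\int p_{z,\eta}(Y)\,\nu(d\mu,d\tau)$ and $m_*=\max_{d\in D}\bar m(0,1/d)$. Set

$$\Delta(u,\kappa)=\bar m(u/M_K,\kappa)-L_K(u)\,\bar m(0,\kappa).$$

It suffices to prove that

$$\frac{|\Delta(u,\kappa)|}{1\wedge u}=o_P(m_*)\quad\text{uniformly in }u>0\text{ and }1/\kappa\in D. \tag{3.6}$$

*Step 1: the denominator.* Let $\nu_K$ be the prior mass of the square of half-width $K^{-1/2}$ centered at $(\mu_0,\tau_0)$. By (A4), $\nu_K\ge c/K$, and the concentric square of half-width $K^{-1/2+\delta}$ has mass at most $CK^{2\delta}\nu_K$.

On the smaller square, with $\kappa=1/d_0$, the Kullback–Leibler divergence of $g_\eta$ from $g_{\eta_0}$ is $O(1/K)$ by (2.1). Writing $p_*=p_{0,\eta_0}(Y)$, we get

$$E_*\log^+\frac{p_*}{p_{0,\eta}(Y)}\le E_*\log\frac{p_*}{p_{0,\eta}(Y)}+1\le C.$$

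Jensen's inequality, applied to $\nu$ conditioned on that square, now gives $\nu_Kp_*/m_*=O_P(1)$. Combining this with Markov's inequality yields a rule that we use twice. For functions $R_K\ge0$ and sets $\mathcal G_K$ with $P_*(\mathcal G_K)\to1$,

$$\int_{\mathcal G_K}R_K(y)\,dy=o(\nu_K)\quad\Longrightarrow\quad R_K(Y)=o_P(m_*). \tag{3.7}$$

*Step 2: remote values.* For fixed $(\mu,\tau)$, let $R_{\mu,\tau}(y)$ be the supremum of $p_{z,\eta}(y)$ over those $(z,\kappa)$ for which $(z,\eta)$ is remote. These form a union of at most three rectangles $I\times J$.

The probability $P_z(T)$ depends on $T$ only through its number $k$ of trees. For each $k$, choose $\zeta_k\in I$ at which this probability is at least half its supremum over $I$. Then $\sup_{z\in I}p_{z,\eta}\le2\sum_{k=1}^Kp_{\zeta_k,\eta}$. The supremum of $p_{\zeta_k,\eta}$ over $\kappa\in J$ is at most its value at one point of $J$ plus $\int_J|\partial_\kappa p_{\zeta_k,\eta}|\,d\kappa$. Lemma 5 and (2.5) show that $\int_{\mathcal E_K}R_{\mu,\tau}\,dy$ is negligible, uniformly in $(\mu,\tau)$. By (3.7),

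$$K^3\int R_{\mu,\tau}(Y)\,d\nu=o_P(m_*). \tag{3.8}$$

With (3.3), this proves (3.6) for $u>K^\delta$. Moreover, (2.3) and (3.3) give, uniformly in $u$ and $\eta\notin N_K$,

$$|p_{u/M_K,\eta}-L_K(u)p_{0,\eta}|\le(1\wedge u)\{CK^3+O_P(1)\}R_{\mu,\tau}.$$

By (3.8), values $\eta\notin N_K$ contribute $o_P(m_*)$ to the left side of (3.6).

*Step 3: $\eta\in N_K$ and $K^{-7}\le u\le K^\delta$.* Define

$$e(u,\eta)=\partial_up_{u/M_K,\eta}-\ell_K'(u)\,p_{u/M_K,\eta},$$

a function of $y$. Let $\mathcal G_K$ be the set of $y$ on which the supremum in Lemma 4 is at most $M_KK^{-b/4}$ and $\sup_{u\le K^\delta}|\ell_K'(u)|\le K$. Lemmas 3 and 4 give $P_*(\mathcal G_K)\to1$. For $0<u\le K^\delta$ and $\eta\in N_K$,

$$\int_{\mathcal G_K}|e|\,dy\le CK^{-b/4},\qquad \int_{\mathcal G_K}|\partial_\kappa^re|\,dy\le C_rK^{3+r/2}. \tag{3.9}$$

The first bound follows from Lemma 2. The second follows from (2.3) and (2.4), because $\ell_K$ does not depend on $\eta$.

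On any interval $J$,

$$\sup_J|e|\le C_r\Big(|J|^{-1}\int_J|e|\,d\kappa+|J|^{r-1}\int_J|\partial_\kappa^re|\,d\kappa\Big).$$

To see this, subtract the Taylor polynomial of degree $r-1$ and use the equivalence of norms on polynomials of that degree. Divide the range of $\kappa$ in $N_K$ into $O(K^{2\delta})$ intervals with lengths of order $K^{-1/2-\delta}$, and fix an integer $r\ge4/\delta$. Then (3.9) gives

$$\int_{\mathcal G_K}\sup_\kappa|e|\,dy\le CK^{2\delta}(K^{-b/4}+K^{3-r\delta})\le CK^{2\delta-b/4}.$$

Let $\bar e(u)$ be the $\nu$-integral of this supremum over the $(\mu,\tau)$-range of $N_K$. Then

$$\int_{\mathcal G_K}\bar e(u)\,dy\le C\nu_KK^{4\delta-b/4}. \tag{3.10}$$

The definition of $e$ is a linear differential equation in $u$, with solution

$$p_{u/M_K,\eta}-L_K(u)p_{0,\eta}=\int_0^u\frac{L_K(u)}{L_K(v)}\,e(v,\eta)\,dv.$$

The ratio in the integrand is at most $\sup L_K$. This is clear if $L_K(v)\ge1$. If $L_K(v)<1=L_K(0)$, then log-concavity makes $L_K$ decreasing beyond $v$, and the ratio is at most one.

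The contribution of $N_K$ to the left side of (3.6), for $K^{-7}\le u\le K^\delta$, is therefore at most

$$\sup L_K\cdot\int_0^{K^\delta}\frac{\bar e(v)}{1\wedge(v\vee K^{-7})}\,dv.$$

The first factor is $O_P(1)$. By (3.10), the integral of the second over $\mathcal G_K$ is $O(\nu_KK^{5\delta-b/4})=o(\nu_K)$. So (3.7) and Step 2 establish (3.6) for all $u\ge K^{-7}$.

*Step 4: $u<K^{-7}$.* Applying what has been proved at $u=M_KK^{-2}$ gives $\max_{d\in D}\bar m(K^{-2},1/d)=O_P(m_*)$. By (2.3) and (3.3), $|\partial_u^2\Delta|=O_P(K^6m_*)$ uniformly for $u\le K^{-7}$ and $1/\kappa\in D$. Since $\Delta(0,\kappa)=0$, the quotient $\Delta(u,\kappa)/u$ differs from its value at $u=K^{-7}$ by $O_P(m_*/K)$. This completes the proof of (3.6). $\square$

**Theorem 2** *Assume (A1)–(A4), and let $M_K$ and $L$ be given by (2.2) and (3.1).*

*(i) $B_K\xrightarrow{\text{d}}L$ in $C[0,\infty]$.*

*(ii) With probability tending to one, $m$ attains its maximum on $(0,\infty]\times D$. For any measurable choice of maximizer $(\hat M,\hat d)$,*

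$$\big(M_K/\hat M,\ \max_uB_K(u)\big)\xrightarrow{\text{d}}\big(U,L(U)\big).$$

*(iii) $P_*(\hat M=\infty)\to(d_0+1)/(2d_0+1)$.*

**Proof** Part (i) follows from Theorem 1 and Lemma 3. Since $B_K(0)=1$ and $B_K(\infty)\to0$ in probability, the maximum is attained at a finite $u$ with probability tending to one. Part (ii) then follows from (i) and the uniqueness of $U$.

For (iii), let $\epsilon_K$ be the supremum in Theorem 1. If $S_K>\epsilon_K$, then $B_K(u)\ge L_K(u)-\epsilon_Ku>1$ for small $u>0$, so $\hat M<\infty$. If $S_K<0$, then

$$L_K(u)\le e^{uS_K}\le1-(1-e^{S_K})(1\wedge u).$$

Hence $1-e^{S_K}>\epsilon_K$ implies that $B_K(u)<1$ for every $u>0$, so $\hat M=\infty$. As $\epsilon_K\to0$ in probability and $S$ has no atom, $P_*(\hat M=\infty)\to P(S<0)$.

This probability is classical (Zolotarev 1986), and we recall the calculation. For $t>0$,

$$Ee^{\mathrm itS}=\exp\{\alpha\Gamma(-\alpha)(-\mathrm it)^\alpha\}=\exp(-ct^\alpha e^{\mathrm i\omega}),\qquad \omega=\pi(1-\alpha/2).$$

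Fourier inversion gives

$$P(S<0)=\frac12+\frac1{\pi\alpha}\int_0^\infty e^{-v\cos\omega}\sin(v\sin\omega)\,\frac{dv}v=\frac12+\frac\omega{\pi\alpha}=\frac1\alpha.\qquad\square$$

## 4 Illustration: Reading a Bayes Factor Plot

Figure 3 of Doss and Hobert (2010) shows curves for $t$ distributions with 1, 3 and 7 degrees of freedom. If one of these is the true distribution, Theorem 2 gives the following.

| $d_0$ | Limit of $P(\hat M=\infty)$ | Order of $\hat M$ when finite |
|---|---|---|
| 1 | $2/3$ | $K^{4/3}$ |
| 3 | $4/7$ | $K^{8/7}$ |
| 7 | $8/15$ | $K^{16/15}$ |

In a very large meta-analysis with $t_3$ effects, the plot thus peaks at a finite $M$ about three times in seven. The height of the peak is more informative than its existence. By Theorem 2(ii), a rule that abandons the $t$ model only when the maximized Bayes factor exceeds a threshold retains a true $t$ model with probability tending to one, provided the threshold tends to infinity. It may do so arbitrarily slowly. Theorem 2(i) also contains consistency under the composite null: the Bayes factor tends to zero uniformly over $M\le M_K'$ whenever $M_K'=o(M_K)$.

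The proof of Lemma 1(b) identifies the pairs behind the peak. A pair with $h_{ij}$ of order $M_K$ consists of two observations that differ by order one and lie at distance of order $K^{2/(2d_0+1)}$ from the center.

The scale $M_K$ is a feature of the statistical problem, and does not depend on the use of Bayes factors.

**Corollary 1** *Assume (A1) and (A2). Let $M$ depend on $K$, with $M_K/M\to u\in[0,\infty]$. The total variation distance between $P_{1/M,\eta_0}$ and $P_*$ converges to $E(1-L(u))^+$. This limit is $0$ if $u=0$, is $1$ if $u=\infty$, and lies strictly between them otherwise.*

**Proof** Take $D=\{d_0\}$ and let $\nu$ be the point mass. The distance is then $E_*(1-B_K(M_K/M))^+$, and Theorem 2(i) applies. For $0<u<\infty$ we have $L(u)>0$ always, and $L(u)<1$ when $S<0$. $\square$

Because the plot responds to coincidences in the tails, it overlooks changes of shape on the usual $K^{-1/2}$ scale.

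**Corollary 2** *Assume (A1), (A3) and (A4), and replace the density of the effects in (A2) by $g_{\eta_0}(1+K^{-1/2}v)$, where $v$ is bounded and $\int vg_{\eta_0}=0$. Then Theorem 2 holds with the same limits.*

**Proof** Let $P_v$ be the new law of $Y$. The density of each $Y_i$ is multiplied by $1+O(K^{-1/2})$, uniformly. So $E_*(dP_v/dP_*)^2\le(1+C/K)^K$, and $P_v(\mathcal E)\le CP_*(\mathcal E)^{1/2}$ for every event $\mathcal E$. Thus Theorem 1 holds under $P_v$. For the same reason, the contributions of the small points in Lemma 3, centered as before, still vanish in probability as $K\to\infty$ and then $\epsilon\to0$. The Poisson approximation there involves only probabilities for two or three observations, and these change by factors $1+o(1)$. Hence Lemma 3 holds under $P_v$, and the proof of Theorem 2 applies. $\square$

## 5 Discussion

For a $t$ model with finite degrees of freedom, empirical Bayes estimation of the Dirichlet precision is consistent in the sense that $\hat M\to\infty$ in probability. As a rule for selecting the parametric model it is inconsistent, with limiting error probability $d_0/(2d_0+1)$. The within-study errors are what make this possible, since they allow distinct effects to look tied. Their size enters the scale $M_K$ but not the error probability.

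Our results have three limitations. First, they concern the exact marginal likelihood and do not include the Monte Carlo error incurred in estimating it. Second, they are asymptotic, and the error bounds in the proofs decrease slowly. We make no claim about their accuracy for a data set with about fifteen studies, such as the aspirin data. Third, the normal distribution is allowed as a candidate but not as the truth. Under normal effects the pairwise Bayes factors have finite variance, so the Poisson mechanism is absent, and there is no reason to expect the answer to be the value $1/2$ obtained by letting $d_0\to\infty$ in (1.2). The exact score formula in the proof of Lemma 2 holds for any base density, and would be a natural starting point for that case.
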